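# AdamW induces nuclear-norm regularization in attention layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention layers contain products $W=AB^\top$ of parameter matrices. Kobayashi, Akram and von Oswald showed that $L2$-regularizing the factors has the same local minima as penalizing the nuclear norm $\|W\|_*$. Transformers, however, are trained with AdamW, which does not minimize the $L2$-regularized loss. We extend their theorem to the flow that stochastic AdamW follows when steps are small and gradient noise dominates. For isotropic noise of size $\sigma$, stabilizer $\epsilon$ and head dimension $r$, the penalty becomes
$$\epsilon\|W\|_*+\frac{2\sigma}{3\sqrt r}\|W\|_*^{3/2}.$$
For every analytic loss, the stable equilibria are the balanced factorizations with equal column norms of the rank-constrained local minima of the penalized loss. There is one exceptional family of matrices, and we show that it must be excluded. The original theorem is the case $\sigma=0$. For $\sigma>0$, the pressure towards low rank persists as $\epsilon\to0$, and for generic losses almost every trajectory converges exponentially to such a minimum.

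## 1 Introduction

Weight decay is a standard part of transformer training, and its effect depends on how the weights enter the model. An attention head uses its key, query, value and projection matrices through the products $W_K^\top W_Q$ and $PW_V$. For either pair, the loss has the form $L(AB^\top)$, with $A\in\mathbb R^{n_1\times r}$ and $B\in\mathbb R^{n_2\times r}$.

Kobayashi et al. [1] compare the objectives
$$\mathcal L_{L2}(A,B)=L(AB^\top)+\frac\lambda2(\|A\|^2+\|B\|^2),\qquad \mathcal L_*(W)=L(W)+\lambda\|W\|_*.$$
By their Theorem 3.3, $(A,B)$ is a local minimum of $\mathcal L_{L2}$ exactly when $A^\top A=B^\top B$ and $AB^\top$ is a local minimum of $\mathcal L_*$ among matrices of rank at most $r$. By their Theorem 3.4, the difference between the objectives decays exponentially along bounded gradient flow trajectories.

Their transformer experiments use AdamW [2], to which neither theorem applies. Their Appendix E argues that when the decay strength times the weights is small, noiseless AdamW has approximately the equilibria of $L2$-regularization with strength of order $\lambda\epsilon$. With the usual $\epsilon=10^{-8}$, this strength is negligible.

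Gradient noise changes the picture. The noise in the gradient of a column of $A$ is proportional to the norm of the matching column of $B$, and Adam divides by this quantity. We work out the consequences. Our contributions are as follows.

- We extend the equivalence theorem to the AdamW flow, for every level of isotropic noise (Theorem 3.4). The result identifies the regularizer and all stable equilibria, and its one exception is sharp (Proposition 3.5). We derive the flow from the discrete stochastic algorithm, including momentum and bias correction.
- We show that matching columns of $A$ and $B$ balance exponentially for every loss (Lemma 3.6). For generic analytic losses, almost every trajectory converges exponentially, with no assumption that it is bounded (Theorem 3.7).
- We give a partial extension to anisotropic noise, where a weighted nuclear norm appears (Proposition 3.8).

## 2 Related Work

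The variational formula for the nuclear norm has long been used in matrix completion [3], and the correspondence between local minima of factorized and rank-constrained problems goes back to Burer and Monteiro [4]. Wang and Jacot [5] and Kobayashi et al. [1] apply such correspondences to weight decay. Later work describes the landscape of regularized deep factorization [6], connects balancedness to the Kempf–Ness theorem [7], and extends exponential balancing to other gauge-invariant models [8]. These results concern the $L2$ penalty and non-adaptive dynamics. The reduction of attention rank by weight decay has also been observed in larger language models [9].

A second line of work studies adaptive optimizers. Xie and Li [10] relate full-batch AdamW to an $\ell_\infty$ constraint. Continuous-time models in which the gradient noise determines the preconditioner appear in [11, 12, 13], and our Proposition 3.1 is a result of this kind. Kosson et al. [14] show that weight decay equalizes neurons through a balance between diffusion and decay, whereas our equalization comes from the drift alone. Noise-dependent balance conditions for SGD are studied in [15], and the basis dependence of Adam in [16].

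Mathematically, the closest work concerns dropout, which induces a squared nuclear norm [17, 18]. Mianjy et al. [18] use rotations that equalize column norms to characterize global minima of the squared loss, and local minima for tied weights. We borrow this idea. We also need a local form of the Schur–Horn theorem, closely related to the results of Chen and Li [19], for which we include a short proof.

To our knowledge, neither the regularizer above nor its correspondence with the stable equilibria of AdamW has been obtained before.

## 3 Theoretical results

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $Z=\binom AB$ and $W=AB^\top$. The columns of $A$ and $B$ are $a_j$ and $b_j$. Throughout, $\lambda,\epsilon>0$ and $\sigma\ge0$, and the dimensions are arbitrary. Proofs are in Appendix A.

#### 3.1.1 The AdamW flow

Consider AdamW on the loss $\delta L$, with decay strength $\delta\lambda$ and step size $\eta$. Small $\delta$ means that the decay strength times the weights is small, as in [1], and that any fixed amount of noise dominates the mean gradient. The stochastic gradient is
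$$g_k=\binom{\Gamma_kB_k}{\Gamma_k^\top A_k},\qquad \Gamma_k=\delta\nabla L(W_k)+\Xi_k,$$
where $\Xi_k$ has mean zero given the past. Let $\hat m_k$ and $\hat v_k$ be the bias-corrected moving averages of $g_k$ and $g_k^2$, with parameters $\beta_1$ and $\beta_2$. With entrywise operations, the update is
$$Z_{k+1}=Z_k-\eta\Big(\frac{\hat m_k}{\epsilon+\sqrt{\hat v_k}}+\delta\lambda Z_k\Big).$$

**Proposition 3.1.** *Fix $L\in C^2$, $\beta_1\in[0,1)$ and $Z_0$. Let $\delta$, $(1-\beta_2)/\delta$ and $\eta/(1-\beta_2)$ tend to zero. Suppose that, uniformly for $Z_k$ in bounded sets, $\Xi_k$ is bounded and its conditional covariance tends to a fixed $\Sigma$. Let $\nu(Z)$ be the entrywise variance of $\binom{\Xi B}{\Xi^\top A}$ when $\Xi$ has covariance $\Sigma$. If $Z(t)$ solves*
$$\dot Z=-\frac{\nabla_Z L(AB^\top)}{\epsilon+\sqrt{\nu(Z)}}-\lambda Z,\qquad Z(0)=Z_0,\tag{1}$$
*on $[0,T]$, then $\max_{k\eta\delta\le T}\|Z_k-Z(k\eta\delta)\|\to0$ in probability.*

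Until Section 3.5 the noise is isotropic, $\Sigma=\sigma^2I$. With $G=\nabla L(W)$ and $p(s)=\epsilon+\sigma s$, equation (1) becomes
$$\dot a_j=-\frac{Gb_j}{p(\|b_j\|)}-\lambda a_j,\qquad \dot b_j=-\frac{G^\top a_j}{p(\|a_j\|)}-\lambda b_j.\tag{2}$$
We call (2) the *AdamW flow*. Its vector field is $C^1$ when $L$ is $C^2$, because $b\mapsto b/p(\|b\|)$ is $C^1$. For $\sigma=0$ and $\epsilon=1$, it is the gradient flow of $\mathcal L_{L2}$.

#### 3.1.2 Considered losses

Let $\varphi(x)=\epsilon x+\frac23\sigma x^{3/2}$, so that $\varphi'(s^2)=p(s)$. Define the penalties
$$R(Z)=\frac12\sum_{j=1}^r\big[\varphi(\|a_j\|^2)+\varphi(\|b_j\|^2)\big],$$
$$\Psi(W)=r\,\varphi\Big(\frac{\|W\|_*}r\Big)=\epsilon\|W\|_*+\frac{2\sigma}{3\sqrt r}\|W\|_*^{3/2},$$
and the losses
$$\mathcal L_{\rm ad}(Z)=L(AB^\top)+\lambda R(Z),\qquad \mathcal L_\sharp(W)=L(W)+\lambda\Psi(W).$$
For $\sigma=0$ and $\epsilon=1$, these are $\mathcal L_{L2}$ and $\mathcal L_*$. Local minima of $\mathcal L_\sharp$ are always taken among matrices of rank at most $r$.

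### 3.2 Equivalence of optimization solutions

Call $Z$ *balanced* if $A^\top A=B^\top B$. Call it *tight* if it is balanced and, when $\sigma>0$, all columns of $A$ have the same norm. Tightness makes the two losses agree.

**Proposition 3.2.** *We have $R(Z)\ge\Psi(AB^\top)$, with equality if $Z$ is tight. Every matrix of rank at most $r$ has a tight factorization. Any two balanced factorizations $Z,Z'$ of the same matrix satisfy $Z=Z'O$ for an orthogonal $O$.*

The loss $L(AB^\top)$ is unchanged when $(A,B)$ is replaced by $(Ag,Bg^{-\top})$ for an invertible $g$. The next lemma therefore applies at every stationary point and every local minimum of $\mathcal L_{\rm ad}$.

**Lemma 3.3.** *If $g=I$ is a stationary point of $g\mapsto R(Ag,Bg^{-\top})$, then $Z$ is balanced. If moreover $Z$ is not tight, then $R$ has a negative second derivative along a rotation of two columns.*

Call $W$ *flat* if $\sigma>0$, $r\ge2$, and $W$ has exactly $r$ nonzero singular values, all equal. We can now state the main result.

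**Theorem 3.4.** *Let $L$ be any real-valued function.*

*(a) Suppose $W=AB^\top$ is not flat. Then $Z$ is a local minimum of $\mathcal L_{\rm ad}$ if and only if $W$ is a local minimum of $\mathcal L_\sharp$ and $Z$ is tight.*

*(b) Every local minimum of $\mathcal L_{\rm ad}$ is tight. A matrix of rank at most $r$, flat or not, is a local minimum of $\mathcal L_\sharp$ if and only if all its tight factorizations are local minima of $\mathcal L_{\rm ad}$.*

*(c) If $L$ is real analytic, the Lyapunov stable equilibria of the AdamW flow are exactly the local minima of $\mathcal L_{\rm ad}$.*

When $\sigma=0$, no matrix is flat, and part (a) is Theorem 3.3 of [1]. When $\sigma>0$, no flat matrix can be added to part (a).

**Proposition 3.5.** *For every tight factorization $Z$ of a flat matrix $W$, there is a quadratic $L$ for which $Z$ is a local minimum of $\mathcal L_{\rm ad}$ but $W$ is not a local minimum of $\mathcal L_\sharp$.*

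To see the effect on rank, consider a tight stationary point of $\mathcal L_{\rm ad}$, and let $W=USV^\top$ be the compact SVD. Stationarity gives $GB=-\mu A$ and $G^\top A=-\mu B$, and hence, by Proposition 3.2,
$$GV=-\mu U,\qquad G^\top U=-\mu V,\qquad\text{where }\ \mu=\mu(W)=\lambda\Big(\epsilon+\sigma\sqrt{\|W\|_*/r}\Big).\tag{3}$$
The rank of $W$ is therefore at most the multiplicity of $\mu$ as a singular value of $\nabla L(W)$. In particular,
$$\operatorname{rank}W\le\|\nabla L(W)\|^2/\mu^2.$$
Once the noise exceeds the scale set by $\epsilon$, it is the noise that determines the effective regularization strength $\mu$.

### 3.3 Optimization dynamics of the AdamW flow

Under gradient flow, $A^\top A-B^\top B$ solves a closed linear equation [1]. Under AdamW, a nonlinear version of the diagonal of that equation survives. Put $h(s)=\int_0^s u/p(u)\,du$ and $H_j=h(\|a_j\|)-h(\|b_j\|)$.

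**Lemma 3.6.** *Along (2), with any continuous time-dependent matrix $G$,*
$$|H_j(t)|\le e^{-\lambda t}|H_j(0)|.$$

For $\sigma>0$ and $\epsilon\to0$, $H_j$ tends to $(\|a_j\|-\|b_j\|)/\sigma$. Matching columns thus acquire the same norm on the time scale $1/\lambda$, whether or not training converges. This is the kind of agreement between key and query rows that [1] observe in pretrained models. Since $G$ is arbitrary, it may depend on other parameters that are also being trained.

**Theorem 3.7.** *Let $\sigma>0$, and let $L\in C^2$ be bounded below by an affine function.*

*(a) Every trajectory of (2) is bounded and satisfies $A^\top A-B^\top B\to0$.*

*(b) If $L$ is analytic, every trajectory converges. For almost every initialization the limit is tight, so $\mathcal L_{\rm ad}(Z)-\mathcal L_\sharp(W)\to0$.*

*(c) Let $L$ be analytic, and replace it by $L+\langle\Theta,\cdot\rangle$. For almost every matrix $\Theta$ and almost every initialization, $Z$ converges exponentially to a tight factorization of a local minimum of $\mathcal L_\sharp$. In particular, $\mathcal L_{\rm ad}(Z)-\mathcal L_\sharp(W)$ decays exponentially.*

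The rate in (c) depends on the limit. Unlike the case $\sigma=0$, exponential decay does not hold for all losses and initializations: Appendix A.8 gives a bounded trajectory whose gap is of order $1/t$.

### 3.4 Case study: 2-layer linear network

Take bounded whitened inputs $x$ and labels $y=Sx+\zeta/\delta$. The label noise $\zeta$ is bounded, centered and independent of $x$, with covariance $\sigma^2I$. The gradient of $\frac\delta2\|Wx-y\|^2$ is $\delta(W-S)xx^\top-\zeta x^\top$. Online training therefore satisfies the noise assumptions of Proposition 3.1, with $\Sigma=\sigma^2I$ and $L(W)=\frac12\|W-S\|^2$.

Let $r>\min(n_1,n_2)$, so that the rank constraint is vacuous and no matrix is flat. Since $\mathcal L_\sharp$ is strictly convex, all stable equilibria have the same product, characterized by $S-W\in\mu(W)\,\partial\|W\|_*$. This product replaces each singular value $s_i$ of $S$ by $(s_i-\mu)_+$, where $\mu$ is the unique solution of
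$$\mu=\lambda\epsilon+\lambda\sigma\Big(\frac1r\sum_i(s_i-\mu)_+\Big)^{1/2}.$$
For $S\ne0$ and $\sigma>0$, the threshold has a positive limit as $\epsilon\to0$, while the noiseless threshold $\lambda\epsilon$ vanishes. Without the factorization, the corresponding equilibrium is $S/(1+\lambda(\epsilon+\sigma))$, which has the same rank as $S$.

### 3.5 Weight decay with anisotropic noise

If $\Sigma=\Sigma_1\otimes\Sigma_2$ and $\epsilon$ is set to zero, equation (1) has the form
$$\dot a_j=-D_1^{-1}Gb_j/q_j-\lambda a_j,\qquad \dot b_j=-D_2^{-1}G^\top a_j/p_j-\lambda b_j,\tag{4}$$
with $D_i=\operatorname{diag}(\Sigma_i)^{1/2}$, $p_j^2=a_j^\top\Sigma_1a_j$ and $q_j^2=b_j^\top\Sigma_2b_j$. The next result covers every preconditioner of this shape.

**Proposition 3.8.** *Let $L\in C^2$, and let $Z$ be a stable equilibrium of (4), near which $D_1,D_2\succ0$ and $p_j,q_j>0$ are arbitrary $C^1$ functions of the parameters. Suppose each column of $A$ is a linear combination of the others. Evaluate all coefficients at $Z$, and put $\mu=\|D_1^{-1/2}GD_2^{-1/2}\|_{\rm op}$. Then $-G$ is a subgradient at $W$ of*
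$$W'\mapsto\mu\|D_1^{1/2}W'D_2^{1/2}\|_*,$$
*and $\lambda\sqrt{p_jq_j}=\mu$ whenever $a_j\ne0$.*

For convex $L$, the product $W$ thus minimizes the loss plus a weighted nuclear norm over all matrices. The hypothesis presupposes rank deficiency, so this result identifies the regularizer but does not prove that the rank drops.

## 4 Discussion

The link between weight decay and the nuclear norm survives adaptive preconditioning. AdamW places a cubic penalty on individual columns, and stability forces all columns to have the same norm. The resulting penalty depends on the product only through its nuclear norm. Its strength grows with the gradient noise and, at a fixed product, decreases with the head dimension.

The full equivalence is proved for one pair of matrices under isotropic noise. The long-time statements concern the limiting flow, which approximates the discrete algorithm on each finite time interval and omits the diffusion present at practical step sizes. We have not tested the predictions experimentally.

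## A Proofs of theoretical results

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Proposition 3.1

Put $\gamma=1-\beta_2$ and $N=\lfloor T/(\eta\delta)\rfloor$. Let $\tau$ be the first $k$ with $\|Z_k-Z(k\eta\delta)\|>1$, capped at $N$. For $k<\tau$, the quantities $Z_k,g_k,\hat m_k,\hat v_k$ are bounded, and $\|Z_{k+1}-Z_k\|\le C\eta$. Sums over $k$ below run over $k<n$, and the estimates are uniform in $n\le\tau$. Write $D_k=1/(\epsilon+\sqrt{\hat v_k})$ and $D_{-1}=1/\epsilon$.

*Variation of the preconditioner.* We have $\hat v_k=(1-\gamma_k)\hat v_{k-1}+\gamma_kg_k^2$, where
$$\gamma_k=\frac{\gamma}{1-\beta_2^{k+1}}\le\gamma+\frac1{k+1}.$$
Each entry of $\sqrt{\hat v_k}$ therefore decreases by at most $C\gamma_k$ at step $k$. Since the entry is bounded, its total increase exceeds its total decrease by at most $C$. Hence
$$\eta\sum_k\|D_k-D_{k-1}\|\le C\eta(1+\gamma N+\log N)\to0.\tag{5}$$

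*Momentum and noise.* The uncorrected first moment satisfies
$$m_k=g_k-\frac{\beta_1}{1-\beta_1}(m_k-m_{k-1}),\qquad \|\hat m_k-m_k\|\le C\beta_1^{k+1}.$$
Summation by parts and (5) give $\eta\sum_k(D_k\hat m_k-D_{k-1}g_k)\to0$.

The terms $D_{k-1}(g_k-\delta\nabla_ZL(Z_k))$ are bounded martingale differences. By Doob's inequality, $\eta$ times their largest partial sum has second moment at most $C\eta^2N\le C\eta/\delta\to0$.

*Second moment.* Write $\hat v_k=\sum_{l\le k}w_{kl}g_l^2$. The weights sum to one, and they satisfy $\sum_lw_{kl}^2\le\gamma_k$ and $\sum_lw_{kl}(k-l)\le1/\gamma$. The conditional mean of $g_l^2$ is $\nu(Z_l)+o(1)$. Separating the martingale part, stopped at $\tau$, gives
$$\mathbb E\big[1_{k<\tau}\|\hat v_k-\nu(Z_k)\|\big]\le C(\sqrt{\gamma_k}+\eta/\gamma)+o(1).$$
The average of this bound over $k<N$ tends to zero. The map $x\mapsto1/(\epsilon+\sqrt x)$ is Hölder continuous, so together with (5) we obtain
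$$\eta\delta\sum_k\Big\|D_{k-1}-\frac1{\epsilon+\sqrt{\nu(Z_k)}}\Big\|\to0\quad\text{in probability}.$$

Let $\mathcal V$ be the vector field in (1). It is locally Lipschitz, since each entry of $\sqrt\nu$ is a seminorm. The three estimates show that $Z_n=Z_0+\eta\delta\sum_k\mathcal V(Z_k)+o_P(1)$. Gronwall's inequality gives the claim up to and including time $\tau$. It follows that $\tau=N$ with probability tending to one. ∎

### A.2 Proof of Proposition 3.2

The function $\varphi$ is convex and increasing, and $\|W\|_*\le\|Z\|^2/2$. Therefore
$$R(Z)\ge r\varphi\big(\|Z\|^2/(2r)\big)\ge\Psi(W).\tag{6}$$

If $Z$ is balanced, then $(AA^\top)^2=WW^\top$ and $(BB^\top)^2=W^\top W$. Hence $\|A\|^2=\|B\|^2=\|W\|_*$, and both inequalities in (6) are equalities when $Z$ is tight. These identities also show that $ZZ^\top$ is determined by $W$, so $Z$ is determined up to an orthogonal right factor.

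The compact SVD gives a balanced factorization $A=[US^{1/2},0]$, $B=[VS^{1/2},0]$. By the Schur–Horn theorem, every symmetric matrix is orthogonally similar to one with constant diagonal. Applying this to $A^\top A$ gives a tight factorization, as in [18]. ∎

### A.3 Proof of Lemma 3.3

Let $X=A^\top A$, $Y=B^\top B$, $P_A=\operatorname{diag}(p(\|a_j\|))$ and $P_B=\operatorname{diag}(p(\|b_j\|))$. The derivative at $g=I$ in the direction $T$ is $\operatorname{Tr}((P_AX-YP_B)T)$. Thus $P_AX=YP_B$.

Since $s^2p(s)$ is strictly increasing, the diagonal entries give $\|a_j\|=\|b_j\|$, so $P_A=P_B$. Combining the equation with its transpose yields
$$P_A(X-Y)+(X-Y)P_A=0.$$
As $P_A$ is positive and diagonal, $X=Y$. It follows that $X$ commutes with $P_A$.

Suppose now that $\sigma>0$ and $X_{ii}>X_{jj}$. Commutation forces $X_{ij}=0$. Rotating columns $i$ and $j$ by the angle $t$ transfers squared norm $(X_{ii}-X_{jj})\sin^2t$ from column $i$ to column $j$, in both factors. The change in $R$ is
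$$-(X_{ii}-X_{jj})\big(\varphi'(X_{ii})-\varphi'(X_{jj})\big)t^2+o(t^2),$$
and the coefficient of $t^2$ is negative. ∎

### A.4 Proof of Lemma 3.6, and an energy inequality

The gradient of $a\mapsto h(\|a\|)$ is $a/p(\|a\|)$. The terms involving $G$ therefore cancel in $\dot H_j$, leaving
$$\dot H_j=-\lambda\big(\kappa(\|a_j\|)-\kappa(\|b_j\|)\big),\qquad\kappa(s)=s^2/p(s).$$
Since $\kappa'(s)=(2-\sigma s/p(s))\,h'(s)\ge h'(s)$, we have $H_j\dot H_j\le-\lambda H_j^2$. This proves the lemma. ∎

We next use the lemma to compare (2) with a gradient system. Let $d_j=\|a_j\|-\|b_j\|$. The function $h$ is convex with $h(0)=0$, so
$$|H_j|\ge h(|d_j|)\ge \frac{d_j^2}{2p(|d_j|)}.$$
This implies $d_j^2\le4\epsilon|H_j|+4\sigma^2H_j^2$. Consequently $|d_j(t)|\le y(t)$, where
$$y(t)=y_0e^{-\lambda t/2},\qquad y_0^2=\sum_j\big(4\epsilon|H_j(0)|+4\sigma^2H_j(0)^2\big).$$

Let $\mathcal P$ be the operator that multiplies the $a_j$-component by $p(\|b_j\|)$ and the $b_j$-component by $p(\|a_j\|)$. Then (2) reads
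$$\mathcal P\dot Z=-\nabla\mathcal L_{\rm ad}+E,\qquad\text{where column $j$ of $E$ is }\ \lambda\sigma d_j\binom{a_j}{-b_j}.\tag{7}$$
All $d_j$ vanish at equilibria, by Lemma 3.6, and at stationary points of $\mathcal L_{\rm ad}$, by Lemma 3.3. These two sets of points therefore coincide.

Since $\mathcal P\succeq\epsilon I$ and $\|E\|\le\lambda\sigma\|Z\|y$, Young's inequality gives
$$\frac d{dt}\mathcal L_{\rm ad}\le-\frac\epsilon2\|\dot Z\|^2+\frac{\lambda^2\sigma^2}{2\epsilon}\|Z\|^2y^2.\tag{8}$$
Fix a bounded set of values of $Z$. Put $\xi=(Z,y)$ and $F(\xi)=\mathcal L_{\rm ad}(Z)+C_0y^2$. For $C_0$ large, (8) gives $-\dot F\ge\frac\epsilon2\|\dot Z\|^2+y^2$ on that set. By (7), $\|\nabla F\|\le C(\|\dot Z\|+y)$ there. Thus
$$-\dot F\ge c\big(\|\dot\xi\|^2+\|\nabla F\|^2\big).\tag{9}$$

If $L$ is analytic, then $F$ is $C^1$ and subanalytic. The Łojasiewicz inequality [20] states that near each stationary point $\xi^*$ of such a function, $|F-F(\xi^*)|^\theta\le C\|\nabla F\|$ for some $\theta\in(0,1)$. Suppose a trajectory remains in this neighborhood on $[t_0,t_1]$, with $F\ge F(\xi^*)$. Differentiating $(F-F(\xi^*))^{1-\theta}$ and using (9) gives
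$$\int_{t_0}^{t_1}\|\dot\xi\|\,dt\le C\big(F(\xi(t_0))-F(\xi^*)\big)^{1-\theta}.\tag{10}$$
If $F$ reaches $F(\xi^*)$ within the interval, (9) shows that $\xi$ is constant for the rest of it, so (10) still holds.

### A.5 Proof of Theorem 3.4

**Lemma A.1.** *Let $M$ be a symmetric $r\times r$ matrix with constant diagonal that is not a multiple of $I$. If symmetric matrices $M_k$ converge to $M$, there are orthogonal $O_k\to I$ such that $O_k^\top M_kO_k$ has constant diagonal for all large $k$.*

*Proof.* Subtracting multiples of $I$ and permuting coordinates, we may assume that all the matrices are traceless and that $M_{12}\ne0$.

The form $u^\top Mu$ vanishes at $e_r$ and takes both signs arbitrarily close to $e_r$. If $Me_r\ne0$, this follows from its derivative. If $Me_r=0$, it follows because $M$ is indefinite. By the intermediate value theorem, there are unit vectors $u_k\to e_r$ with $u_k^\top M_ku_k=0$.

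Conjugate $M_k$ by orthogonal matrices that tend to $I$ and have last column $u_k$. The last diagonal entry becomes zero. The leading block of size $r-1$ is traceless and converges to that of $M$. If $r=2$, we are done. Otherwise the limiting block still contains $M_{12}\neq0$, and we apply induction to it. ∎

*Parts (a) and (b).* Local minima of $\mathcal L_{\rm ad}$ are tight by Lemma 3.3. If $Z$ is tight and $W$ is a local minimum of $\mathcal L_\sharp$, then every $Z'$ near $Z$, with product $W'$, satisfies
$$\mathcal L_{\rm ad}(Z')\ge\mathcal L_\sharp(W')\ge\mathcal L_\sharp(W)=\mathcal L_{\rm ad}(Z).$$

Conversely, suppose that matrices $W_k\to W$ of rank at most $r$ satisfy $\mathcal L_\sharp(W_k)<\mathcal L_\sharp(W)$. Choose tight factorizations $Z_k$ of $W_k$. Since $\|Z_k\|^2=2\|W_k\|_*$, a subsequence converges to a tight factorization $Z'$ of $W$. Then $\mathcal L_{\rm ad}(Z_k)<\mathcal L_{\rm ad}(Z')$, so $Z'$ is not a local minimum. This proves (b).

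For (a), it remains to show that when such a $W$ is not flat, no tight factorization $Z$ of it is a local minimum. If $W=0$, then $Z=Z'=0$ and we are done. Otherwise write $Z=Z'O$, so that the balanced factorizations $Z_kO$ converge to $Z$.

If $\sigma=0$ or $r=1$, these factorizations are tight. In the remaining case, $A^\top A$ is not a multiple of $I$, because its nonzero eigenvalues are the nonzero singular values of $W$. Lemma A.1 then gives tight factorizations $Z_kOO_k\to Z$ of $W_k$. In both cases, $Z$ is a limit of points with smaller loss.

*Part (c).* We adapt the argument of Absil and Kurdyka [21].

Let $Z^*$ be a local minimum of $\mathcal L_{\rm ad}$. Then $\xi^*=(Z^*,0)$ is a local minimum of $F$, and $y_0\to0$ as $Z(0)\to Z^*$. Fix a small ball around $\xi^*$. By (10), the length of the trajectory up to its exit from this ball tends to zero as $Z(0)\to Z^*$. Trajectories that start close enough therefore never exit.

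Now let $Z^*$ be a stable equilibrium, and suppose it is a limit of points with smaller loss. At each such point, rescale $a_j$ and $b_j$ to the common norm $(\|a_j\|\|b_j\|)^{1/2}$. This preserves $W$ and, by the AM–GM inequality, does not increase $R$. The rescaled points still converge to $Z^*$, since all $d_j$ vanish at $Z^*$.

A trajectory started at a rescaled point has $y=0$, so $\mathcal L_{\rm ad}$ is nonincreasing along it. If it starts close enough to $Z^*$, stability keeps it in the Łojasiewicz neighborhood. Its loss stays a fixed amount below $\mathcal L_{\rm ad}(Z^*)$, so its gradient is bounded away from zero. By (9), the loss tends to $-\infty$ on a bounded set, which is impossible. ∎

### A.6 Proof of Proposition 3.5

We use the following standard fact here and in the next proof.

**Lemma A.2.** *Let $f$ be $C^2$, and let $\mathcal M$ be a smooth submanifold of stationary points on which $f=f^*$. Suppose that at $z^*\in\mathcal M$ the Hessian is positive definite on a complement $\mathcal N$ of the tangent space. Then $0\le f-f^*\le C\|\nabla f\|^2$ near $z^*$.*

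*Proof.* By the inverse function theorem, every nearby point is $z+n$, with $z\in\mathcal M$ near $z^*$ and $n\in\mathcal N$ small. Taylor's formula at $z$ gives $0\le f-f^*\le C\|n\|^2$ and $\langle\nabla f,n\rangle\ge c\|n\|^2$. ∎

Since $W$ is flat, $A=sU$ and $B=sV$, where $s>0$ and $U,V$ have orthonormal columns. Put $\mu=\lambda p(s)$ and $D=U\operatorname{diag}(1,-1,0,\dots,0)V^\top/\sqrt2$. Define
$$L(W+\Delta)=-\mu\langle UV^\top,\Delta\rangle+\|\Delta\|^2-(1+\rho)\langle D,\Delta\rangle^2.$$
For small $t$, we have $\mathcal L_\sharp(W+tD)=\mathcal L_\sharp(W)-\rho t^2$. So $W$ is not a local minimum when $\rho>0$.

First take $\rho=0$. With $\Delta=A'B'^\top-W$, the difference $\mathcal L_{\rm ad}(Z')-\mathcal L_{\rm ad}(Z)$ equals
$$\big[\|\Delta\|^2-\langle D,\Delta\rangle^2\big]+\mu\big[\tfrac12\|Z'\|^2-\langle UV^\top,A'B'^\top\rangle\big]+\frac\lambda2\sum_x\big[\varphi(x)-\varphi(s^2)-\varphi'(s^2)(x-s^2)\big],$$
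where $x$ runs over the $2r$ squared column norms of $A'$ and $B'$. All three terms are nonnegative and vanish on the orbit $\mathcal M=\{ZO:O^\top O=I\}$.

Consider a null direction of the Hessian at $Z$. The second term forces it to have the form $(UT,VT)$. The third forces $T_{jj}=0$ for all $j$, because $\varphi''>0$. The first forces $T+T^\top$ to be diagonal. Hence $T$ is antisymmetric, and the direction is tangent to $\mathcal M$.

The Hessian is thus positive definite on a complement of the tangent space, and it remains so for small $\rho>0$. The term containing $\rho$ vanishes on $\mathcal M$, as does its gradient. By Lemma A.2, $Z$ is a local minimum. ∎

### A.7 Proof of Theorem 3.7

#### A.7.1 Boundedness and convergence

We have $R(Z)\ge c\|Z\|^3$ and $L(AB^\top)\ge-C(1+\|Z\|^2)$. Hence $\|Z\|^2\le\mathcal L_{\rm ad}(Z)+C$. Since $y^2$ is integrable, (8) and Gronwall's inequality show that the trajectory is bounded.

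By (9), $\|\nabla\mathcal L_{\rm ad}\|^2$ is integrable in time. It is also Lipschitz in time, so it tends to zero. All limit points are therefore stationary, and Lemma 3.3 gives (a).

Let $L$ be analytic, and let $\xi^*$ be a limit point. Then $F$ decreases to $F(\xi^*)$. By (10), once the trajectory is close enough to $\xi^*$, it stays close and has finite length. So it converges.

#### A.7.2 Avoidance of saddle points

By (7), the Jacobian of the flow at an equilibrium is $\mathcal P^{-1}(E'-\nabla^2\mathcal L_{\rm ad})$, where $E'$ is the derivative of $E$. This derivative is block diagonal over the columns. Its block is zero at a zero column, and otherwise equals
$$\frac{\lambda\sigma}{\|a_j\|}\binom{a_j}{-b_j}\binom{a_j}{-b_j}^{\!\top}.$$
So $E'$ is symmetric and positive semidefinite. If $\nabla^2\mathcal L_{\rm ad}$ has a negative direction, the symmetric operator $E'-\nabla^2\mathcal L_{\rm ad}$ has a positive one. By Sylvester's law of inertia, the Jacobian then has a positive eigenvalue.

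We now use the following result of [22]. For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply this to the time-one map of (2). For almost every initialization, the limit $Z^*$ satisfies
$$\nabla\mathcal L_{\rm ad}(Z^*)=0,\qquad\nabla^2\mathcal L_{\rm ad}(Z^*)\succeq0.\tag{11}$$
By Lemma 3.3, $Z^*$ is tight. This proves (b).

#### A.7.3 Exponential convergence

We show that for almost every $\Theta$, Lemma A.2 applies at every point satisfying (11). The use of generic linear perturbations is standard; see [23].

**Step 1: the choice of $\Theta$.** For $k\le\min(r,n_1,n_2)$, let $\mathcal R_k$ be the manifold of rank-$k$ matrices. Its normal space at $W=USV^\top$ is $\{N:U^\top N=0,\ NV=0\}$. On $\mathcal R_k$, the function $\lambda\Psi$ is smooth, with gradient $\mu(W)UV^\top$.

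Let $f_\Theta$ be the restriction of $\mathcal L_\sharp+\langle\Theta,\cdot\rangle$ to $\mathcal R_k$. Then $W$ is stationary for $f_\Theta$ exactly when, for some normal $N$,
$$\Theta=\Phi(W,N):=N-\mu(W)UV^\top-\nabla L(W).$$
The map $(W,N)\mapsto(W,\Phi(W,N))$ identifies the normal bundle, which has dimension $n_1n_2$, with $\{(W,\Theta):df_\Theta(W)=0\}$. A vector $(\dot W,0)$ is tangent to this set exactly when $\dot W$ is a null vector of the Hessian of $f_\Theta$. So $\Phi$ is singular exactly at degenerate stationary points. By Sard's theorem, the corresponding values of $\Theta$ form a null set.

For $k\ge1$, list the nonzero singular values of $W$ and pad the list with zeros to length $r$. Call $W$ *resonant* if some nonempty proper sublist has the same mean as the whole list. Each such condition is a nontrivial linear equation in the nonzero singular values, so resonant matrices form a null set in $\mathcal R_k$. The condition $\|N\|_{\rm op}=\mu(W)$ defines a null set in each normal space. The images of both sets under $\Phi$ are null.

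Fix $\Theta$ outside these null sets for all $k$, and absorb it into $L$. Let $Z^*$ satisfy (11), and let its product $W$ have rank $k$. By (3), $G=N-\mu UV^\top$ for a normal $N$. Therefore $W$ is a nondegenerate stationary point of $f=\mathcal L_\sharp|_{\mathcal R_k}$, we have $\|N\|_{\rm op}\ne\mu$, and $W$ is not resonant if $k\ge1$.

If $k=0$, then $Z^*=0$, and the quadratic part of $\mathcal L_{\rm ad}$ is $\langle N,AB^\top\rangle+\frac\mu2\|Z\|^2$. By (11), $\|N\|_{\rm op}<\mu$. The form is then positive definite, and Lemma A.2 applies. Assume $k\ge1$ from now on.

**Step 2: equalizing smooth curves.** Put
$$K(Z)=L(AB^\top)+\lambda r\varphi\big(\|Z\|^2/(2r)\big),\qquad J=\mathcal L_{\rm ad}-K.$$
The function $K$ is invariant under $Z\mapsto ZO$. By (6), $J\ge0$, with equality at tight points. Hence $\nabla K$ vanishes at $Z^*$, and therefore on the whole orbit $\mathcal O=\{Z^*O:O^\top O=I\}$.

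Let $M=A^\top A$ at $Z^*$. The graph of nonzero off-diagonal entries of $M$ is connected. Otherwise $M$ would split into diagonal blocks, and since its diagonal is constant, the eigenvalues of one block would make $W$ resonant.

A rotation in the plane $(i,j)$ changes $\operatorname{diag}M$ at the rate $\pm2M_{ij}(e_i-e_j)$. By connectedness, these vectors span all vectors with sum zero. Thus $Z\mapsto\operatorname{diag}(A^\top A)$ is a submersion at $Z^*$ from $\mathcal O$ to a hyperplane of constant sum. In particular, the tight points of $\mathcal O$ form a submanifold $\mathcal M$ near $Z^*$. They are stationary points of $\mathcal L_{\rm ad}$ with a common value.

Let $Z(t)$ be a smooth curve of balanced points through $Z^*$. The implicit function theorem gives a smooth orthogonal $O(t)$, with $O(0)=I$, such that $Z(t)O(t)$ is tight. Then $K(Z(t))=\mathcal L_{\rm ad}(Z(t)O(t))$, and (11) gives
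$$\frac{d^2}{dt^2}K(Z(t))\Big|_{t=0}\ge0.\tag{12}$$
By invariance, (12) holds for balanced curves through any point of $\mathcal O$.

**Step 3: the Hessian of $K$.** We claim that $\nabla^2K$ is positive semidefinite on $\mathcal O$, with all null directions tangent to $\mathcal O$. It suffices to check this at $A=[US^{1/2},0]$, $B=[VS^{1/2},0]$. Split $Z=[Z_1,Z_2]$ after $k$ columns. Since $K$ is even in $Z_2$, the Hessian has no mixed terms.

For the first block, let $W'\in\mathcal R_k$ be near $W$. Choose a smooth orthonormal basis $U'$ of its range, equal to $U$ at $W$, and put $Q=U'^\top W'W'^\top U'$. Then
$$\bar A=U'Q^{1/4},\qquad \bar B=W'^\top U'Q^{-1/4}$$
is a smooth balanced factorization of $W'$. By (12) and nondegeneracy, the Hessian of $f$ is positive definite.

Every factorization of $W'$ with $k$ columns is $(\bar Ag,\bar Bg^{-\top})$ for a unique invertible $g$. The polar decomposition $g=e^TO$, with $T$ symmetric and $O$ orthogonal, gives local coordinates $(W',T,O)$. In these coordinates,
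$$K=L(W')+\lambda r\varphi\big(\operatorname{Tr}(Q^{1/2}\cosh2T)/r\big).$$
To second order, this is $f(W')+2\mu\operatorname{Tr}(ST^2)$. The claim follows for the first block.

If $k<r$, the quadratic term in the second block is $\langle G,A_2B_2^\top\rangle+\frac\mu2\|Z_2\|^2$. Decompose $A_2=UT+A_\perp$ and $B_2=VT'+B_\perp$ orthogonally. The term becomes
$$\frac\mu2\|T-T'\|^2+\langle N,A_\perp B_\perp^\top\rangle+\frac\mu2\big(\|A_\perp\|^2+\|B_\perp\|^2\big).$$
For unit vectors $u\perp U$ and $v\perp V$, placing $t\binom uv$ in a zero column gives a balanced curve. By (12), $\|N\|_{\rm op}\le\mu$, and Step 1 makes this inequality strict. The form is therefore nonnegative, and it vanishes only when $T=T'$ and $A_\perp=B_\perp=0$. Those directions are tangent to $\mathcal O$, which proves the claim.

**Step 4: conclusion.** Let $x_1,\dots,x_{2r}$ be the squared column norms of $A$ and $B$, with mean $\bar x$. At $Z^*$, the Hessian form of $J$ is
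$$\frac\lambda2\varphi''(\bar x)\sum_i(dx_i-d\bar x)^2.$$
Both $\nabla^2K$ and $\nabla^2J$ are positive semidefinite. A null direction of their sum is therefore tangent to $\mathcal O$ and preserves equality of the column norms to first order. That is, it is tangent to $\mathcal M$, so Lemma A.2 applies.

Thus $Z^*$ is a local minimum in all cases. Flat matrices are resonant, so $W$ is not flat, and Theorem 3.4 shows that it is a local minimum of $\mathcal L_\sharp$.

Lemma A.2 also gives $F-F(\xi^*)\le C\|\nabla F\|^2$ near $\xi^*=(Z^*,0)$. By (9), $F-F(\xi^*)$ decays exponentially along any trajectory that converges to $Z^*$. By (10), so does $\|Z-Z^*\|$. The gap $\mathcal L_{\rm ad}(Z)-\mathcal L_\sharp(AB^\top)$ is locally Lipschitz and vanishes at $Z^*$, which proves (c). ∎

### A.8 A trajectory with a polynomially decaying gap

Let $\sigma>0$ and $n_1=n_2=r=2$. Let $T_3$ be the cubic Taylor polynomial of $\lambda\varphi$ at $1$, and put
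$$\ell(x)=(x-1)^4-T_3(x),\qquad L(W)=\ell(W_{11})+\ell(W_{22}).$$
This loss is a polynomial that is bounded below. Since $\varphi^{(4)}(1)>0$, the function $f=\ell+\lambda\varphi$ equals $c(x-1)^4+O(|x-1|^5)$ with $c>0$.

The set of points $A=B=\operatorname{diag}(\sqrt x,1)$ is invariant under (2), and on it $\dot x=-2xf'(x)/\varphi'(x)$. Starting slightly above $1$ gives $x-1\asymp t^{-1/2}$. The gap is then
$$\lambda\Big[\varphi(x)+\varphi(1)-2\varphi\Big(\frac{x+1}2\Big)\Big]\asymp(x-1)^2\asymp\frac1t.$$

### A.9 Proof of Proposition 3.8

Change variables to $D_1^{1/2}a_j$ and $D_2^{1/2}b_j$, using the equilibrium values of $D_1$ and $D_2$, and keep the same names. The flow becomes
$$\dot a_j=-G_1b_j/q_j-\lambda a_j,\qquad\dot b_j=-G_2^\top a_j/p_j-\lambda b_j.$$
The matrices $G_1,G_2$ depend on the state, and both equal $\tilde G=D_1^{-1/2}GD_2^{-1/2}$ at the equilibrium. There,
$$\tilde Gb_j=-\lambda q_ja_j,\qquad\tilde G^\top a_j=-\lambda p_jb_j.\tag{13}$$
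Nonzero columns are thus singular vectors of $\tilde G$, with singular value $\mu_j=\lambda\sqrt{p_jq_j}\le\mu$.

Suppose that $a_i\ne0$ and $\mu_i<\mu$. Let $\mathcal I=\{j:\mu_j=\mu_i\}$. Project a linear dependence involving $a_i$ onto the corresponding singular space. This gives $\sum_{j\in\mathcal I}c_ja_j=0$ with $c_i=1$. Since $p_jq_j$ is constant on $\mathcal I$, (13) also gives $\sum_{j\in\mathcal I}c_jb_j/q_j=0$.

Choose unit vectors $u,v$ with $\tilde Gv=-\mu u$ and $\tilde G^\top u=-\mu v$. For $j\in\mathcal I$, we have $u\perp a_j$ and $v\perp b_j$. For a perturbation $(a_j',b_j')$, define the independent linear functionals
$$x=\sum_{j\in\mathcal I}c_ju^\top a_j',\qquad z=\sum_{j\in\mathcal I}c_jv^\top b_j'/q_j.$$
In the linearized equations for $x$ and $z$, the variations of $G_1,G_2$ cancel by the two dependence relations. The variations of $p_j,q_j$ cancel by orthogonality. What remains is
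$$\dot x=\mu z-\lambda x,\qquad\dot z=\frac{\lambda^2\mu}{\mu_i^2}x-\lambda z.$$
This system has the positive eigenvalue $\lambda(\mu/\mu_i-1)$, which contradicts stability.

Hence $\mu_j=\mu$ for all nonzero columns. By (13), the transformed product $\tilde W=D_1^{1/2}WD_2^{1/2}$ satisfies
$$\langle-\tilde G,\tilde W\rangle=\mu\sum_j\|a_j\|\|b_j\|\ge\mu\|\tilde W\|_*.$$
Together with $\|\tilde G\|_{\rm op}=\mu$, this says that $-\tilde G$ is a subgradient of $\mu\|\cdot\|_*$ at $\tilde W$. Returning to the original variables proves the claim. ∎
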